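# QUADRATURE ERRORS OF THIN PLATE SPLINES WHEN THE DESIGN IS RANDOM

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy values of a function $u$ are observed at $n$ independent uniform points $t_j$ of a bounded Lipschitz domain $\Omega\subset R^d$ of volume one, and a thin plate spline of integer order $m>d/2$ is fitted. Let $c_1,\dots,c_n$ be the weights of the rule that integrates the spline interpolant against a bounded, almost everywhere continuous $\rho$ with $\int\rho^2>0$. Wahba (1979) bounded the bias of the smoothing spline by assuming that certain quadrature errors are negligible, which amounts to $nc_j\approx\rho(t_j)$ in mean square. We prove that this fails for random designs for every $m$ and $d$, and we determine when it fails only by a constant factor. In probability,

$$n\sum_{j=1}^n c_j^2\ \to\ \kappa\int_\Omega\rho^2 ,$$

where $\kappa\in(1,\infty]$ depends only on $m$ and $d$, and

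$$\kappa<\infty\quad\text{if and only if}\quad d\ge3\ \text{ or }\ m=d .$$

For $u\in H^m(\Omega)$, the same condition decides whether the spline that interpolates the noisy data has a finite limiting integrated mean square error. The sum $\sum|c_j|$ has a finite limit if and only if $d\ge2$ or $m=1$.

## 1. Introduction

Let $\Omega\subset R^d$ be a bounded Lipschitz domain, scaled to have volume one. The data are

$$z_j=u(t_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1.1}$$

Throughout, the $t_j$ are independent and uniform on $\Omega$. The $\varepsilon_j$ are independent of the design and of each other, with a common law of mean zero and variance $\sigma^2>0$.

Fix an integer $m>d/2$. Write $\nabla^mv$ for the array of all $d^m$ derivatives of order $m$, and put

$$J(v,\varphi)=\int_{R^d}\nabla^mv\cdot\nabla^m\varphi,\qquad J(v)=J(v,v).$$

The Beppo Levi space $BL$ consists of the continuous functions with $J(v)<\infty$. The thin plate smoothing spline $u_\lambda$ minimizes $n^{-1}\sum(v(t_j)-z_j)^2+\lambda J(v)$ over $BL$, and its loss is $R(\lambda)=\int_\Omega(u_\lambda-u)^2$. As $\lambda\downarrow0$ it tends to the interpolant

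$$u_0=\sum_j z_j\chi_j ,$$

where the *cardinal function* $\chi_j$ minimizes $J$ subject to $\chi_j(t_i)=\delta_{ij}$.

Let $E_m$ be the radial fundamental solution of $(-\Delta)^m$, and let $K$ be the matrix with entries $E_m(t_j,t_k)$. Let the columns of $Q$ be an orthonormal basis of the vectors orthogonal, on the design, to the polynomials of degree less than $m$. The matrix $A(\lambda)$ that takes data to fitted values satisfies

$$I-A(\lambda)=n\lambda\,Q(Q'KQ+n\lambda I)^{-1}Q' . \tag{1.2}$$

See Duchon (1977) and Wahba (1979).

Wahba considered functions of the form

$$u(t)=\int_\Omega E_m(t,s)\rho(s)\,ds+q(t), \tag{1.3}$$

where $q$ is a polynomial of degree less than $m$ and $\rho$ is orthogonal to all such polynomials. With $\mathbf u=(u(t_j))$, her Lemma 4 conjectures that

$$\frac1n\|(I-A(\lambda))\mathbf u\|^2\le(1+o(1))\,\lambda^2\int_\Omega\rho^2 . \tag{1.4}$$

Her suggested proof first bounds the left side by $n\lambda^2\|c\|^2$, where $c=Q(Q'KQ)^{-1}Q'\mathbf u$. It then replaces the integrals of $\rho$ by averages over the design and assumes that the resulting quadrature errors can be ignored. This gives $nc_j\approx\rho(t_j)$.

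We ask whether they can be ignored, and if not, how large their effect is. Each error is small, but it is multiplied by the inverse of a nearly singular matrix.

The question has two other readings. Up to a polynomial, $\chi_j$ is the combination of the $E_m(\cdot,t_k)$ whose coefficients form the $j$th column of $Q(Q'KQ)^{-1}Q'$. Together with (1.2), this gives

$$c_j=\int_\Omega\chi_j\rho,\qquad \sup_{\lambda>0}\frac{\|(I-A(\lambda))\mathbf u\|^2}{n\lambda^2}=n\|c\|^2 . \tag{1.5}$$

So $n\|c\|^2$ is the best coefficient of $\lambda^2$ in a bias bound valid for all $\lambda$. Also, the $c_j$ are the weights of the rule $\int\rho u_0=\sum c_jz_j$, whose variance given the design is $\sigma^2\|c\|^2$.

From now on $c_j$ is defined by the integral in (1.5). Here $\rho$ is any bounded, almost everywhere continuous function with $\int\rho^2>0$; orthogonality to polynomials is needed only when we refer to (1.3).

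Earlier bounds for such weights depend on the separation of the points. Fuselier, Hangelbroek, Narcowich, Ward and Wright (2014) treat quasi-uniform nodes on spheres and other homogeneous spaces. Karvonen, Kanagawa and Särkkä (2019) give bounds for Sobolev kernels in terms of the fill distance and the separation radius. For a random design the ratio of these two lengths grows like a power of $n$, so such bounds do not settle the question. Sommariva and Vianello (2006) studied the planar weights numerically.

As for the risk at $\lambda=0$, interpolation of noisy data with Sobolev kernels is known to be inconsistent; see Rakhlin and Zhai (2019), Buchholz (2022), and Haas, Holzmüller, von Luxburg and Steinwart (2023). Those results are lower bounds. Mallinar et al. (2022) use a Gaussian model for the eigenfunctions to predict the finite limit $(\alpha-1)\sigma^2$ whenever the eigenvalues decay like $\nu^{-\alpha}$. For thin plate splines $\alpha=2m/d$ (Wahba 1979, Utreras 1988). Joshi, Vardi and Srebro (2024) showed that close pairs of points can ruin a different interpolant, a ReLU network in one variable.

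Our limits are described by a Poisson process $\Pi$ of rate one on $R^d$. Let $\chi$ minimize $J$ subject to $\chi(0)=1$ and $\chi=0$ on $\Pi$. We will see that $\chi\in L_1\cap L_2$ almost surely. Put

$$W=\int_{R^d}\chi,\qquad \kappa=EW^2,\qquad V=E\int_{R^d}\chi^2 .$$

We prove that, in probability,

i) $\displaystyle n^{p-1}\sum_j|c_j|^p\to E|W|^p\int_\Omega|\rho|^p$ for $1\le p\le2$, and $\kappa>1$;

ii) $E[R(0)\mid t_1,\dots,t_n]\to\sigma^2V$ for every $u\in H^m(\Omega)$.

The limits are finite or infinite as follows.

| | $E\lvert W\rvert$ | $\kappa$ and $V$ |
|---|---|---|
| $d=1,\ m=1$ | finite | finite |
| $d=1,\ m\ge2$ | infinite | infinite |
| $d=2,\ m=2$ | finite | finite |
| $d=2,\ m\ge3$ | finite | infinite |
| $d\ge3$ | finite | finite |

Thus (1.4) never holds uniformly in $\lambda$ for a random design. Nor does the eigenvalue exponent determine the outcome: $(m,d)=(2,1)$, $(4,2)$ and $(6,3)$ all have $\alpha=4$, and they lie in three different rows.

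The table has a simple explanation. If $m>1+d/2$, a neighbour at distance $\epsilon$ forces $\chi$ to have size $1/\epsilon$, and such a neighbour occurs with probability of order $\epsilon^{d-1}d\epsilon$. If $m=d=2$, the size is only of order $1/(\epsilon\log(1/\epsilon))$, which is just square integrable.

The failure of (1.4) is confined to very small $\lambda$ and does not affect Wahba's conjectured convergence rate; see the final Remark. We do not determine how fast the infinite limits are approached.

Three tools are borrowed. Lemma 1 is the inequality of Duchon (1978). Lemma 2 is the decay argument of Matveev (1992) and of Hangelbroek, Narcowich and Ward (2010). The passage to a Poisson process follows the method of Penrose and Yukich (2003).

## 2. Cardinal functions, limit theorems

Positive constants $C$ and $\gamma$ may depend on $m,d,\Omega,p$ and $\sup|\rho|$. We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $A^r=\{x:\operatorname{dist}(x,A)\le r\}$. Also

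$$J_A(v)=\int_A|\nabla^mv|^2,\qquad \|v\|_*=\|v\|_{L_1}+\|v\|_{L_2}.$$

Put $L=n^{1/d}$ and $\Omega_n=L\Omega$, so that $\Omega_n$ has volume $n$.

For a locally finite set $X$ containing a unisolvent subset, let $\mathcal V(X)=\{v\in BL:v=0\text{ on }X\}$. This is a Hilbert space under $J$. A cardinal function for $X$ is characterized by its values on $X$ and by being $J$-orthogonal to $\mathcal V(X)$. We call $X$ *$h$-dense* in $A$ if $A\subset X^h$.

**Lemma 1.** There is a constant $a\ge1$ with the following property. Suppose that either $X$ is $h$-dense in $B(x,ah)$, or $X$ is $h$-dense in $\Omega_n$, $x\in\Omega_n$ and $h\le\gamma L$. Then every $v\in BL$ vanishing on $X\cap B(x,ah)$ satisfies

$$\int_{B(x,h)}|\nabla^kv|^2\le Ch^{2(m-k)}J_{B(x,ah)}(v),\qquad 0\le k\le m. \tag{2.1}$$

**Proof.** Scale so that $h=1$. A set that is $1$-dense in a sufficiently large ball contains a small perturbation of a fixed dilated unisolvent set. Interpolation at these points by polynomials of degree less than $m$ is uniformly bounded. For large $a$, the ball $B(x,a)$ contains such points under either hypothesis; in the second case we use the interior cone property.

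By the Bramble–Hilbert lemma and Sobolev's inequality, some polynomial $q$ of degree less than $m$ is within $CJ_{B(x,a)}(v)^{1/2}$ of $v$ on $B(x,a)$, both in $H^m$ and uniformly. Since $v$ vanishes at the interpolation points, $q$ itself obeys the same bound. ∎

When (2.1) holds for all such $v$, we say that $X$ *pins $x$ at scale $h$*. Suppose that $X$ pins every point of $A$ at scale $h$ and that $v=0$ on $X\cap A^{ah}$. Covering $A$ by balls of radius $h$ with $h$-separated centres in $A$ gives

$$\int_A|\nabla^kv|^2\le Ch^{2(m-k)}J_{A^{ah}}(v). \tag{2.2}$$

**Lemma 2.** Let $F$ be closed, with $F^r\setminus F$ bounded, and let $X$ pin every point of $F^r\setminus F$ at scale $h$. Suppose that $v\in BL$ vanishes on $X\cap F^r$, and that $J(v,\varphi)=0$ for every $\varphi\in\mathcal V(X)$ vanishing outside $F^r$. Then

$$J_F(v)\le C\exp(-\gamma r/h)\,J(v).$$

**Proof.** Put $\mathcal J(s)=J_{F^s}(v)$, and let $ah\le s\le r-(a+1)h$. Choose a smooth $\zeta$ equal to $1$ on $F^s$ and to $0$ outside $F^{s+h}$, with $|\nabla^k\zeta|\le Ch^{-k}$. Then $J(v,\zeta v)=0$. Leibniz's rule and (2.2), with $A=F^{s+h}\setminus F^s$, give

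$$\mathcal J(s-ah)\le\mathcal J(s)\le C\,[\mathcal J(s+(a+1)h)-\mathcal J(s-ah)].$$

Hence $\mathcal J(s-ah)\le\frac{C}{C+1}\mathcal J(s+(a+1)h)$. Iterating in steps of length $(2a+1)h$ proves the lemma. ∎

The next lemma isolates the effect of close neighbours. Call $p>0$ *admissible* if $p<d$, or if $m=d\le2$ and $p\le2$.

**Lemma 3.** Let $0\in X$. There are a number $\Phi$ and a function $\psi\in BL$ supported in $\bar B_1$, both depending only on $X\cap B_1$, such that $\psi(0)=1$, $\psi=0$ on $X\setminus\{0\}$, and

$$\|\psi\|_{L_2}\le C\Phi,\qquad |J(\psi,\varphi)|\le C\Phi\,\|\varphi\|_{H^m(B_1)}\quad\text{for }\varphi\in\mathcal V(X). \tag{2.3}$$

Suppose that the other points of $X\cap B_1$ are $k$ independent random points with densities at most $\beta$. Then $E\Phi^p\le C_\beta^{\,k+1}$ for every admissible $p$.

**Proof.** Let $\eta$ be smooth, equal to $1$ on $B_{1/2}$, with compact support in $B_1$. In sums and products, $y$ and $y'$ run over the $k$ other points of $X\cap B_1$.

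*All cases except $m=d\le2$.* Take

$$\psi(x)=\eta(x)\prod_y\Big(1-\frac{x\cdot y}{|y|^2}\Big),\qquad \Phi=(k+1)^m\prod_y\frac2{|y|}.$$

On $B_1$, each factor and its gradient are bounded by $2/|y|$. Hence $\|\psi\|_{H^m}\le C\Phi$, which gives (2.3). The moment bound holds because $|y|^{-p}$ is integrable on $B_1$ for $p<d$.

*The case $m=d=1$.* Let $\psi$ be the tent function that reaches zero, on each side, at the nearest neighbour or at $\pm1$, whichever comes first. For $\varphi\in\mathcal V(X)$ we have $|J(\psi,\varphi)|\le|\varphi(1)|+|\varphi(-1)|$. So $\Phi=1$ will do.

*The case $m=d=2$.* Let $r\le s$ be the distances from $0$ to its two nearest neighbours, each truncated at $1$. Put

$$\Phi=\frac1{r\sqrt s\,(1+\log(s/r))}\ \ge1 .$$

If $r>s/4$, take $\psi=\eta(x/r)$. Then $J(\psi)^{1/2}\le C/r\le C\Phi$, and (2.3) follows.

If $r\le s/4$, let $y$ be the nearest neighbour and put $\ell=\log(s/r)>1$. Define

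$$N(x)=|x|^2\log\frac{|x|}s-|x-y|^2\log\frac{|x-y|}s+r^2\ell,\qquad \psi(x)=\frac{\eta(x/s)N(x)}{2r^2\ell}.$$

Then $N(0)=2r^2\ell$ and $N(y)=0$, so $\psi$ has the required values. By the mean value theorem and $r\ell\le s$, we have $|N|\le Crs$ on $B_s$, and $|\nabla^iN|\le Crs^{1-i}$ for $s/2\le|x|\le s$ and $i\le4$. In particular $|\psi|\le C\Phi$.

Since $\Delta^2N=8\pi(\delta_0-\delta_y)$, we can write $\Delta^2\psi$ as a multiple of $\delta_0-\delta_y$ plus a function $g$ supported in $B_s$ with $|g|\le Cs^{-3}/(r\ell)$. If $\varphi\in\mathcal V(X)$, the point masses contribute nothing to $J(\psi,\varphi)$. Moreover $|\varphi|\le C\sqrt s\,\|\varphi\|_{H^2(B_1)}$ on $B_s$, because $\varphi(0)=0$ and $H^2\subset C^{0,1/2}$. Therefore

$$|J(\psi,\varphi)|=\Big|\int g\varphi\Big|\le\frac{C}{r\ell\sqrt s}\,\|\varphi\|_{H^2(B_1)},$$

which is (2.3).

For the moment bound, note that

$$\Phi^2\le1+\sum_y\frac1{|y|^2(1+\log(1/|y|))^2}+\sum_{y\ne y',\ |y|\le|y'|}\frac1{|y'|\,|y|^2(1+\log(|y'|/|y|))^2},$$

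and that $\int_{B_s}|y|^{-2}(1+\log(s/|y|))^{-2}dy=2\pi$ for every $s$. Hence $E\Phi^2\le C(1+\beta k)^2$. ∎

We turn to the Poisson process. Fix a power of two $r_0\ge4$ with $a\sqrt{r_0}\le r_0/4$. Let $\tau$ be the least power of two, $\tau\ge r_0$, such that $\Pi\setminus B_1$ is $\sqrt r$-dense in $B_{4r}$ for every power of two $r\ge\tau$. A union bound over empty balls gives

$$P(\tau>r)\le C\exp(-\gamma r^{d/2}). \tag{2.4}$$

For each power of two $r\ge\tau$, the set $\Pi\setminus B_1$ pins every point of $B_{3r}$ at scale $\sqrt r$.

**Lemma 4.** Let $X=\Pi\cup\{0\}$, and let $r\ge\tau$ be a power of two. Suppose that $v\in BL$ vanishes on $\Pi\setminus B_1$, and that $J(v,\varphi)=0$ for every $\varphi\in\mathcal V(X)$ vanishing on $B_{r/4}$. Then

$$\|v\|_*\le Cr^CJ(v)^{1/2},\qquad \|v1_{B_r^c}\|_*\le C\exp(-\gamma\sqrt r)\,J(v)^{1/2}. \tag{2.5}$$

Moreover $\|\chi\|_*<\infty$ almost surely, and $E\|\chi\|_*^p<\infty$ for every admissible $p$.

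**Proof.** On $B_r$ use (2.2). For a power of two $r'\ge r$, apply Lemma 2 with $F=B_{r'/2}^c$, width $r'/4$ and scale $\sqrt{r'}$. This gives $J_F(v)\le C\exp(-\gamma\sqrt{r'})J(v)$. By (2.2), the norm of $v$ on $B_{2r'}\setminus B_{r'}$ is then at most $C\exp(-\gamma\sqrt{r'})J(v)^{1/2}$. Summing over $r'$ proves (2.5).

Now take $v=\chi-\psi\in\mathcal V(X)$, with $\psi$ from Lemma 3. By orthogonality, (2.3) and (2.1),

$$J(v)=-J(\psi,v)\le C\Phi\,\tau^{m/2}J(v)^{1/2}.$$

This $v$ satisfies the hypotheses with $r=\tau$, so $\|\chi\|_*\le C\tau^C\Phi$. The variables $\tau$ and $\Phi$ depend on disjoint parts of $\Pi$ and are therefore independent. All moments of $\tau$ are finite by (2.4). Finally $E\Phi^p<\infty$ by Lemma 3, since $k$ is a Poisson variable. ∎

For the converse we use Mecke's formula (Last and Penrose 2018, Theorem 4.1). For measurable $g\ge0$ it states that

$$E\sum_{y\in\Pi}g(y,\Pi)=\int Eg(y,\Pi\cup\{y\})\,dy .$$

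In particular, an event of probability one for $\Pi$ has probability one for $\Pi\cup\{y\}$, for almost every $y$.

**Lemma 5.** The variable $W$ is not almost surely constant. If $m>1+d/2$, then

$$E|W|^d=E\|\chi\|_{L_2}^d=\infty .$$

**Proof.** Let $X=\Pi\cup\{0\}$. Let $G_y\in\mathcal V(X)$ represent evaluation at $y$, so that $G_y(x)=G_x(y)$. Functions in $H^m$ are locally Hölder continuous, so $y\mapsto G_y$ is continuous for the norm $J^{1/2}$. By (2.5) it is continuous for $\|\cdot\|_*$. Hence $D(y)=\int G_y$ is continuous. For smooth $\varphi$ with compact support disjoint from $X$, Fubini's theorem gives

$$\int D\,(-\Delta)^m\varphi=\int J(G_x,\varphi)\,dx=\int\varphi .$$

So $D$ does not vanish identically on any nonempty open set.

Let $v$ be either $\chi$ or the representer in $\mathcal V(X)$ of a derivative at $0$, when that functional is bounded. Adding a point $y\notin X$ to the configuration replaces $v$ by

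$$v^y=v-\frac{v(y)}{J(G_y)}\,G_y . \tag{2.6}$$

Since $v$ is continuous and not identically zero, $vD\ne0$ on a nonempty open set. There $\int v^y\ne\int v$. By Mecke's formula, $\int v$ cannot be almost surely constant. Taking $v=\chi$ proves the first assertion.

Now let $m>1+d/2$, so that $H^m\subset C^{1,1/2}$ locally. For a unit vector $\theta$, let $H_\theta\in\mathcal V(X)$ represent $\varphi\mapsto\theta\cdot\nabla\varphi(0)$. It is nonzero and depends linearly on $\theta$. Fix $\theta_0$. By the preceding paragraph, the event $\mathcal E=\{\int H_{\theta_0}\ne0\}$ has positive probability.

Every $\varphi\in\mathcal V(X)$ vanishes at $0$. Hence $G_{\epsilon\theta}/\epsilon\to H_\theta$ as $\epsilon\to0$, uniformly in $\theta$, for $J^{1/2}$ and therefore for $\|\cdot\|_*$. Since $\chi(\epsilon\theta)\to1$, (2.6) gives

$$\epsilon\,\chi^{\epsilon\theta}\to-H_\theta/J(H_\theta)\quad\text{in }L_1\cap L_2 .$$

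So on $\mathcal E$, both $|\int\chi^y|$ and $\|\chi^y\|_{L_2}$ exceed a positive multiple of $1/|y|$ for all small $y$ in a cone about $\theta_0$. Their $d$th powers are not integrable near $y=0$.

Choose $\delta$ so that $\mathcal E\cap\{\Pi\cap B_\delta=\emptyset\}$ has positive probability. Keeping only the configurations with exactly one point in $B_\delta$, Mecke's formula gives

$$E|W|^d\ge E\Big[1\{\Pi\cap B_\delta=\emptyset\}\int_{B_\delta}\Big|\int\chi^y\Big|^d dy\Big]=\infty .$$

The same argument applies to $\|\chi\|_{L_2}$. ∎

We now return to the finite design and dilate it by $L$. Let $x_j=Lt_j$ and $X=\{x_j\}$, and let $f(x)=\rho(x/L)$ on $\Omega_n$, with $f=0$ elsewhere. In Lemmas 6 and 7, $\chi_j$ denotes the dilated cardinal function. Put

$$w_j=\int f\chi_j=nc_j,\qquad v_j=\int_{\Omega_n}\chi_j^2 .$$

Let $r_n$ be the least power of two exceeding $(\log n)^4$, and put

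$$h=\sqrt{r_n},\qquad k_n=\frac{\log n}{\sqrt{\log\log n}} .$$

Let $\mathcal G$ be the event that $X$ is $(h-2)$-dense in $\Omega_n$ and that no unit ball contains more than $k_n$ points of $X$. We have $P(\mathcal G)\to1$. Indeed, $\Omega_n$ is covered by $O(n)$ balls of radius $h/4$ centred in $\Omega_n$, each empty with probability at most $\exp(-\gamma h^d)$. Also, a ball of radius $2$ contains at least $k$ points with probability at most $C^k/k!$.

Let $\mathcal I$ be the set of indices $j$ with $\operatorname{dist}(x_j,\Omega_n^c)>4r_n$. For $j\in\mathcal I$, keep the points of $X-x_j$ in $B_{4r_n}$ and add an independent Poisson process outside that ball. Call the result $X_j^*$, and let $\chi_j^*$ be its cardinal function at $0$.

**Lemma 6.**

(a) Given $x_j$ with $j\in\mathcal I$, the law of $X_j^*$ has density at most $C$ with respect to that of $\Pi\cup\{0\}$.

(b) Given distinct $t_1,t_2\in\Omega$, the law of $(X_1^*,X_2^*)$ converges in total variation to that of two independent copies of $\Pi\cup\{0\}$.

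(c) In probability, $\max_{j\in\mathcal I}\|1_{\Omega_n}\chi_j-\chi_j^*(\cdot-x_j)\|_*\to0$.

**Proof.** Let $\pi_\mu$ be the Poisson mass function with mean $\mu$. Restrict $n-i$ uniform points of $\Omega_n$, $i=1$ or $2$, to a subset of volume $b$. On configurations of $k$ points, their law has density

$$\pi_{n-b}(n-i-k)/\pi_n(n-i)$$

with respect to the Poisson process on that subset. By Stirling's formula this is bounded for $b\le n/2$, and it tends to $1$ uniformly for $b,k\le n^{1/4}$. This proves (a) and (b).

With probability tending to one, $\mathcal G$ holds, the $x_j$ are $n^{-2}$-separated, and every $X_j^*$ has $\tau\le r_n$. The last statement follows from (a) and (2.4). On this event, comparison with a bump of radius $n^{-2}$ gives $J(\chi_j)+J(\chi_j^*)\le n^C$.

Take $x_j$ as the origin. Lemma 2 applies to $\chi_j-\chi_j^*$ with $F=\bar B_{2r_n}$ and width $r_n$. It also applies to $\chi_j$ with $F=B_{r_n/2}^c$ and width $r_n/4$. By (2.2),

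$$\|\chi_j-\chi_j^*\|_{L_2(B_{r_n})}+\|\chi_j\|_{L_2(\Omega_n\setminus B_{r_n})}\le n^C\exp(-\gamma h).$$

The corresponding $L_1$ norms cost at most a further factor $\sqrt n$. The part of $\chi_j^*$ outside $B_{r_n}$ obeys the same bound by (2.5). Since $h\ge(\log n)^2$, (c) follows. ∎

Near the boundary we have no such localization, because the exterior contains no design points. We use an energy bound instead, and separate it from the close neighbours by conditioning.

**Lemma 7.** If $p\in[1,2]$ is admissible, then $n^{-1}\sum_{j\notin\mathcal I}|w_j|^p\to0$ in probability. If $2$ is admissible, then also $n^{-1}\sum_{j\notin\mathcal I}v_j\to0$ in probability.

**Proof.** Let $\psi_j$ and $\Phi_j$ be given by Lemma 3 at $x_j$. Let $N_j$ be the number of other points in $B(x_j,1)$. Let $\mathcal F_j$ be generated by $x_j$, the indices of those $N_j$ points, and the positions of all the remaining points.

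Given $\mathcal F_j$, the $N_j$ points are independent and uniform on $B(x_j,1)\cap\Omega_n$, whose volume is bounded below. So Lemma 3 gives

$$E[\Phi_j^p\mid\mathcal F_j]\le C^{N_j+1}. \tag{2.7}$$

The part of $\Omega_n$ within $O(r_n)$ of its boundary has volume $O(r_nL^{d-1})=n^{1-1/d+o(1)}$.

On $\mathcal G$, the identity $J(\chi_j-\psi_j)=-J(\psi_j,\chi_j-\psi_j)$, with (2.1)–(2.3), gives $v_j\le Ch^{4m}\Phi_j^2$. Given $x_j$, the count $N_j$ is binomial with bounded mean. Hence

$$E\Big[1_{\mathcal G}\sum_{j\notin\mathcal I}v_j\Big]\le n^{1-1/d+o(1)},$$

which proves the second assertion.

For the first, let $U\in\mathcal V(X)$ solve $J(U,\varphi)=\int f\varphi$ for all $\varphi\in\mathcal V(X)$. Put $Y_j=1+\|U\|_{H^m(B(x_j,2))}$. Taking $\varphi=\chi_j-\psi_j$ gives $w_j=\int f\psi_j-J(U,\psi_j)$. By (2.3),

$$|w_j|\le C\Phi_jY_j . \tag{2.8}$$

Let $\mathcal G'$ be the event that $X$ is $h$-dense in $\Omega_n$ and has at most $2k_n$ points in each unit ball.

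*Step 1. On $\mathcal G'$ we have $\sum_{j\notin\mathcal I}Y_j^2\le n^{1-1/d+o(1)}$.*

Let $F=(\Omega_n^c)^{5r_n}$. Split $f=f_1+f_2$, where $f_2=f1_{F^{r_n}}$, and split $U=U_1+U_2$ accordingly. From $J(U_i)=\int f_iU_i$ and (2.2),

$$J(U_i)\le Ch^{2m}\|f_i\|_{L_2}^2 .$$

Thus $J(U_2)\le n^{1-1/d+o(1)}$, while Lemma 2 gives $J_F(U_1)\le n^C\exp(-\gamma h)$.

By (2.1), $Y_j^2\le2+Ch^{2m}J_{B(x_j,ah)}(U)$. For $j\notin\mathcal I$ these balls lie in $F$, and no point belongs to more than $Ch^dk_n$ of them. There are at most $Ck_nr_nL^{d-1}$ such indices. Summing proves the claim.

*Step 2. If two configurations in $\mathcal G'$ contain $x_j$ and agree outside $B(x_j,1)$, their values of $Y_j$ differ by a factor of at most $Ch^{2m}$.*

Denote the second configuration by $\tilde X$, with $\tilde U$ and $\tilde Y_j$. Let $\zeta$ be a smooth cutoff equal to $1$ on $B(x_j,1)$ and supported in $B(x_j,2)$. Put $\varphi=\tilde U-(1-\zeta)U$. Then $\varphi\in\mathcal V(\tilde X)$ and $(1-\zeta)\varphi\in\mathcal V(X)$. The equations for $\tilde U$ and $U$ give

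$$J(\varphi)=\int f\zeta\varphi-J(U,\zeta\varphi)+J(\zeta U,\varphi)\le CY_j\|\varphi\|_{H^m(B(x_j,2))}.$$

By (2.1), $\|\varphi\|_{H^m(B(x_j,2))}\le Ch^mJ(\varphi)^{1/2}$. This norm is therefore at most $Ch^{2m}Y_j$, and so $\tilde Y_j\le Ch^{2m}Y_j$.

*Step 3. Conditioning.*

Fix the information in $\mathcal F_j$. If some placement of the $N_j$ free points gives a configuration in $\mathcal G$, then $N_j\le k_n$ and every placement gives a configuration in $\mathcal G'$. By Step 2, (2.7) and $Y_j\ge1$,

$$E[\Phi_j^pY_j^p1_{\mathcal G}\mid\mathcal F_j]\le C^{k_n+1}h^{2mp}\,E[Y_j^21_{\mathcal G'}\mid\mathcal F_j].$$

The factor in front is $n^{o(1)}$, and the event $j\notin\mathcal I$ belongs to $\mathcal F_j$. Summing over $j$ and using (2.8) and Step 1, we obtain

$$E\Big[1_{\mathcal G}\sum_{j\notin\mathcal I}|w_j|^p\Big]\le n^{1-1/d+o(1)}.\qquad ∎$$

**Theorem 1.** Let $\Omega$ be a bounded Lipschitz domain of volume one, let $m>d/2$, and let the design be independent and uniform. Let $\rho$ be bounded and almost everywhere continuous, with $\int\rho^2>0$.

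The empirical distribution of the pairs $(t_j,nc_j)$ converges weakly, in probability, to the law of $(t,\rho(t)W)$, where $t$ is uniform on $\Omega$ and independent of $W$. For $1\le p\le2$,

$$n^{p-1}\sum_j|c_j|^p\to E|W|^p\int_\Omega|\rho|^p\quad\text{in probability},$$

and the limit is finite if and only if $p<d$ or $m=d$. Moreover $\kappa>1$ and

$$\frac1n\sum_j\big(nc_j-\rho(t_j)\big)^2\to(\kappa-1)\int_\Omega\rho^2\quad\text{in probability}. \tag{2.9}$$

**Proof.** Extend $\rho$ by zero. By Lemma 6(c), uniformly over $j\in\mathcal I$, the numbers $w_j$ and $\sqrt{v_j}$ are within $o_P(1)$ of

$$\int\chi_j^*(x)\rho(t_j+x/L)\,dx\qquad\text{and}\qquad\|\chi_j^*\|_{L_2}.$$

Condition on $t_1$ and $t_2$, which are almost surely distinct continuity points of $\rho$. By Lemma 6(b) and dominated convergence, the triples $(t_j,w_j,v_j)$, $j=1,2$, converge jointly in law to two independent copies of

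$$\Big(t,\ \rho(t)W,\ \int\chi^2\Big). \tag{2.10}$$

The triples are exchangeable. So the average of any bounded continuous function of them has mean tending to its expectation under (2.10), and variance tending to zero. This proves weak convergence of their empirical distribution.

If $p\in[1,2]$ is not admissible, then either $d=1$ and $m\ge2$, or $p=d=2$ and $m\ge3$. In both cases $m>1+d/2$ and $p\ge d$. Lemma 5 gives $E|W|^p=\infty$. Weak convergence and truncation then give $n^{-1}\sum|w_j|^p\to\infty$. For $p=2$ this also proves (2.9), since $\rho$ is bounded.

If $p$ is admissible, then $E\|\chi\|_*^p<\infty$ by Lemma 4. For $j\in\mathcal I$ we have $|w_j|\le C\|\chi_j^*\|_*+o_P(1)$, uniformly in $j$. Lemma 6(a), Lemma 7 and Markov's inequality therefore give, for every $\epsilon>0$,

$$\lim_{T\to\infty}\limsup_{n\to\infty}P\Big(\frac1n\sum_j|w_j|^p1\{|w_j|>T\}>\epsilon\Big)=0 . \tag{2.11}$$

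So weak convergence extends to continuous functions of growth at most $C(1+|w|^p)$. This proves convergence of the $p$th moments.

Finally, suppose that $2$ is admissible. The spline reproduces constants, so $n^{-1}\sum w_j=1$ when $\rho=1$. Passing to the limit gives $EW=1$. By Lemma 5, $\kappa-1=\operatorname{Var}W>0$. The left side of (2.9) converges to $E\,\rho(t)^2(W-1)^2$, which is the right side. ∎

**Theorem 2.** Under the assumptions of Theorem 1, let $u\in H^m(\Omega)$. Then

$$E[R(0)\mid t_1,\dots,t_n]\to\sigma^2V\quad\text{in probability},$$

where $V>0$, and $V<\infty$ if and only if $d\ge3$ or $m=d$. In the finite case,

$$\sqrt n\int_\Omega\rho\,(u_0-u)\ \Rightarrow\ N\Big(0,\ \kappa\sigma^2\int_\Omega\rho^2\Big).$$

**Proof.** Extend $u$ to an element of $BL$, and let $\bar u$ be the interpolant of its exact values. Then $u-\bar u$ vanishes on the design and $J(u-\bar u)\le J(u)$. On $\mathcal G$, (2.2) gives

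$$\int_\Omega(u-\bar u)^2\le C(h/L)^{2m}J(u)=o(1/n), \tag{2.12}$$

because $2m>d$. The conditional expectation of $R(0)$ is this term plus $\sigma^2n^{-1}\sum v_j$.

By (2.10), the empirical distribution of the $v_j$ converges to the law of $\int\chi^2$. If $2$ is not admissible, then $V=\infty$ by Lemma 5, and truncation gives divergence. If $2$ is admissible, then $V<\infty$ by Lemma 4. In that case Lemmas 6 and 7 give the analogue of (2.11) for the $v_j$, so $n^{-1}\sum v_j\to V$.

By (2.12), the normalized error of the integral equals $n^{-1/2}\sum w_j\varepsilon_j+o_P(1)$. Theorem 1 gives $n^{-1}\sum w_j^2\to\kappa\int\rho^2$, and (2.11) gives $n^{-1}\max w_j^2\to0$. Lindeberg's theorem, applied conditionally on the design, completes the proof. ∎

For $m=d=1$, the function $\chi$ is a tent whose two half-widths are independent standard exponential variables. This gives $\kappa=3/2$ and $V=2/3$.

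**Remark.** For $u$ of the form (1.3), inequality (1.4) does hold in probability, uniformly over

$$\lambda\ge(\log n)^{5m}\,n^{-2m/d}.$$

This range includes the value $n^{-2m/(4m+d)}$ used in Wahba's second rate. The argument is a standard use of a sampling inequality, as in Utreras (1988).

Partition $\Omega_n$ into cells, each containing a ball of radius $h$ and contained in a concentric ball of radius $Ch$. Fix $\delta>0$. By Bernstein's inequality, with probability tending to one, in every cell and for every polynomial $q$ of degree less than $m$, the sum of $q(x_j)^2$ over the cell is within a factor $1+\delta$ of the integral of $q^2$. Approximate $v$ on each cell by such a polynomial, as in Lemma 1, then sum over the cells and undo the dilation. With $\|v\|_n^2=n^{-1}\sum v(t_j)^2$, this gives

$$\|v\|_{L_2(\Omega)}\le(1+\delta)\|v\|_n+C(h/L)^mJ(v)^{1/2},\qquad v\in BL .$$

Now let $v$ be $u$ minus the smoothing spline of its exact values, and put $S^2=\|v\|_n^2+\lambda J(v)$. The Euler equation gives

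$$S^2=\lambda J(u,v)=\lambda\int_\Omega\rho v .$$

In the stated range $(h/L)^{2m}=o(\lambda)$, so $\|v\|_{L_2(\Omega)}\le(1+\delta+o(1))S$. Hence

$$\|v\|_n\le S\le(1+\delta+o(1))\,\lambda\|\rho\|_{L_2(\Omega)} .$$

Since $\delta$ is arbitrary, this is (1.4).
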